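\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Risk}{\mathfrak{M}}

\begin{document}
\mainmatter

\title{Minimax Rates of DATELINE without Packing Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
DATELINE is a model for aggregating $k$-ary preferences from unreliable workers. Its main guarantee, due to Han, bounds the minimax risk from above and below in a Laplacian semi-norm, with a companion result in $\ell_2$-norm. However, the existing argument needs six lemmas, two packing sets and a long divergence calculation. We give a short proof from first principles. Both lower bounds are sums of a single inequality about the score gap between two objects, which follows from one integration by parts. Both upper bounds follow from one covariance estimate, and gain a factor $k$. Our lower bounds hold at every sample size. They imply Han's, with the same constants, above an explicit threshold, and we show that for bounded scores Han's lower bounds are false without a threshold.
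\end{abstract}

\section{Introduction}
Crowd workers are often asked to compare $k$ objects at a time, and one wants to know how well the scores of all $d$ objects can be recovered from $N$ answers. Shah et al.~\cite[Theorem~4]{shah} bounded the minimax risk when each answer names a winner. Han~\cite[Theorems~1 and~2]{han} stated the corresponding bounds for DATELINE, where an uncertainty vector perturbs the reported winner. Both papers obtain their lower bounds from Gilbert-Varshamov packings and Fano's inequality.

Fisher information offers another route, through the van Trees inequality~\cite{gill}. For example, Hajek, Oh and Xu~\cite[Theorem~1]{hajek} use it with a squared-cosine prior to bound the $\ell_2$ risk of Thurstone models in terms of the degrees of the objects. Gao, Shen and Zhang~\cite[Section~9.3]{gao} center a product prior and apply the multivariate inequality to pairs of coordinates in the Bradley-Terry model. Lee and Courtade~\cite{lee} and Li and Xu~\cite{li} give further lower bounds for pairwise comparisons.

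However, two issues keep these results from covering DATELINE. First, they concern pairwise data, or reveal latent utilities that a general $k$-ary choice function need not have. Second, Han's lower bounds contain a worker factor that can be as large as $k$, so the dependence on $k$ matters.

In this paper, we borrow the prior of~\cite{hajek} and the centering of~\cite{gao}, and add two observations. For the first issue, the Laplacian loss is a sum of squared errors of score gaps, and each gap can be handled by varying only one of its two scores. For the second, an i.i.d.\ prior divides the information in an answer equally among its $k$ objects, which supplies the worker factor. The lower bounds then need no packing, divergence, oracle or spectral information about the design. For the upper bounds we keep the strong convexity method of~\cite{shah,han} (see also~\cite{seshadri}) and only shorten the computation. No proof below invokes a cited result.

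Section~\ref{setting} fixes the model, and Section~\ref{old} reviews the packing argument. Section~\ref{theory} states the theorems and relates them to those of~\cite{han}. Section~\ref{conclusion} concludes. The appendix contains the complete proofs.

\begin{table}[t]
\centering
\begin{tabular}{c@{\quad}l}
\hline
Notation & Explanation\\ \hline
$d$, $k$ & number of objects and size of each comparison, $2\le k\le d$\\
$N$ & number of comparisons ($N_w$ in~\cite{han})\\
$\eta$ & uncertainty vector ($\vec\eta_w$ in~\cite{han}), with largest entry $\sup(\eta)$\\
$x^*$, $\hat x$ & true and estimated scores ($\vec\lambda_\theta^*$, $\vec\lambda_\theta'$ in~\cite{han})\\
$\Delta$ & the error $\hat x-x^*$\\
$S_i$ & set of objects in comparison $i$\\
$E_i$ & $d\times k$ matrix with columns $e_a$, $a\in S_i$, in the order presented\\
$n_a$ & number of comparisons that contain object $a$\\
$R_j$ & cyclic shift, $R_jv=(v_j,\dots,v_k,v_1,\dots,v_{j-1})$\\
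$\lambda_2(\cdot)$, $\lambda_{\max}(\cdot)$ & second smallest and largest eigenvalue\\ \hline
\end{tabular}
\vskip 0.1in
\caption{Notation.}\label{notation}
\end{table}

\section{Setting: Noisy local winners}\label{setting}
The theorems of~\cite{han} concern the first stage of DATELINE, for one worker with a known probability vector $\eta=(\eta^1,\dots,\eta^k)$. Their proofs treat the score vector as a free parameter, and so do we. Table~\ref{notation} lists the symbols.

Following~\cite{shah}, we fix $B>0$ and let the scores range over
\[
\mathcal W_B=\{x\in[-B,B]^d:\ \one^\top x=0\}.
\]
The parameter set is left unspecified in~\cite{han}. It has to be bounded: the data take finitely many values, so over all centered vectors every estimator has infinite worst-case risk.

The choice function $F$ is positive and $C^2$ on $[-B,B]^k$, depends only on differences of coordinates, and satisfies $\sum_jF(R_jv)=1$. Plackett-Luce is the case $F(v)=e^{v_1}/\sum_je^{v_j}$. The worker reports independent winners $Y_1,\dots,Y_N\in[k]$ with
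\begin{equation}\label{model}
\Pr(Y_i=j)=G_j(E_i^\top x^*),\qquad G_j(v)=G(R_jv),\qquad G(v)=\sum_{l=1}^k\eta^lF(R_lv).
\end{equation}
This is the likelihood of~\cite[Appendix~A1]{han}. Since the shifts form a group, $\sum_jG_j=1$.

\section{The packing argument}\label{old}
\subsection{A testing perspective}
The lower bounds of~\cite{shah,han} reduce estimation to a test among exponentially many score vectors. These vectors are built by mapping a binary code through the eigenvectors of the Laplacian, once for each loss. One then bounds their pairwise divergences and applies Fano's inequality.

\subsection{Deficiency of the packing argument}
Apart from its length, the version in~\cite{han} has two gaps.
\begin{itemize}
\item Fano's inequality is applied with an $\eta$-weighted divergence, which is not the Kullback-Leibler divergence of the data and can be negative.
\item The packing must lie in the parameter set. This requires enough samples, but no such condition is stated. For pairwise data, \cite[Theorem~1]{shah} asks for $N$ at least of order $\tr(L^\dagger)/B^2$, with $L$ as in Definition~\ref{lap}.
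\end{itemize}

\section{Theoretical guarantees}\label{theory}
\subsection{Prerequisites}
The curvature assumptions of~\cite{han} are
\begin{equation}\label{curv}
\nabla^2(-\log F)\succeq H_F,\qquad \nabla^2(-\log G)\succeq H_G\qquad\text{on }[-B,B]^k,
\end{equation}
where $H_F$ and $H_G$ are positive semidefinite with null space spanned by $\one$. The second is presented there as a consequence of the first, but it is a separate hypothesis, because uniform $\eta$ makes $G$ constant. We use it only for the upper bounds. With suprema and infima taken over $[-B,B]^k$, put
\[
\sigma=\sup_v\|\nabla\log G(v)\|_2,\qquad
\zeta=\frac{\lambda_{\max}(H_F)\sup_z\|\nabla F(z)\|_{H_F^\dagger}^2}{\inf_zF(z)},
\]
where $\|z\|_A^2=z^\top Az$. For $\alpha\in(0,\frac14)$, the constants of~\cite{han} are
\begin{align*}
C(\alpha,d)&=0.005\Big(1-\frac{0.01d+\log2}{\log M(\alpha)}\Big),\\
\log M(\alpha)&=\tfrac d2\big(\log2+2\alpha\log2\alpha+(1-2\alpha)\log(1-2\alpha)\big).
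\end{align*}
As $0<\log M(\alpha)\le\frac d2\log2$, we have $C(\alpha,d)\le(d-1)/(200d)$.

\begin{definition}\label{lap}
Let $P=I-\one\one^\top/k$. The Laplacian of the design is $L=\frac kN\sum_iE_iPE_i^\top$. Thus $L_{aa}=(k-1)n_a/N$ and
\begin{equation}\label{gaps}
\|x\|_L^2=\frac1{2N}\sum_{i=1}^N\sum_{a\in S_i}\sum_{b\in S_i\setminus\{a\}}(x_a-x_b)^2.
\end{equation}
\end{definition}
As in~\cite{shah,han}, the design is connected, that is, $\lambda_2(L)>0$.

\begin{definition}
The minimax risks are
\[
\Risk_L=\inf_{\hat x}\sup_{x^*\in\mathcal W_B}\Ex\|\Delta\|_L^2,\qquad
\Risk_2=\inf_{\hat x}\sup_{x^*\in\mathcal W_B}\Ex\|\Delta\|_2^2.
\]
\end{definition}

\subsection{Minimax rates in $L$ semi-norm}
The main theorem is proved in Appendix~A1.

\begin{theorem}\label{thmL}
\textbf{(Rates in $L$ semi-norm)} (1) Maximum likelihood over $\mathcal W_B$ achieves
\begin{equation}\label{upL}
\Risk_L\le\frac{k\,\sigma^2}{\lambda_2(H_G)^2}\,\frac{d-1}{N}.
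\end{equation}
(2) Let $\tau=\frac1d\sum_a1/L_{aa}$. For all $N$ and $B$,
\begin{equation}\label{lowL}
\Risk_L\ge\frac d2\Big(\frac{N\zeta}{k-1}+\frac{40\tau}{B^2}\Big)^{-1}.
\end{equation}
In particular, if $N\zeta\sup(\eta)\ge\tau/(2B^2)$, then
\begin{equation}\label{hanL}
\Risk_L\ge\frac{C(\alpha,d)}{\zeta}\,\frac{d}{N\sup(\eta)}.
\end{equation}
\end{theorem}

\begin{remark}
Theorem~1 of~\cite{han} consists of~\eqref{upL}, with $k^2$ in place of $k$, and~\eqref{hanL}. Our threshold is smaller than $\tr(L^\dagger)/B^2$ by a factor of order at least $d$. Indeed, Cauchy-Schwarz applied to $e_a-\one/d$ gives $(1-1/d)^2\le L_{aa}(L^\dagger)_{aa}$, so $\tau\le4\tr(L^\dagger)/d$.
\end{remark}

\subsection{Minimax rates in $\ell_2$-norm}
The same two lemmas give the Euclidean version, proved in Appendix~A2. Theorem~2 of~\cite{han} consists of~\eqref{up2}, again with $k^2$, and~\eqref{han2}.

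\begin{theorem}\label{thm2}
\textbf{(Rates in $\ell_2$-norm)} (1) Maximum likelihood over $\mathcal W_B$ achieves
\begin{equation}\label{up2}
\Risk_2\le\frac{k\,\sigma^2}{\lambda_2(L)\lambda_2(H_G)^2}\,\frac{d-1}{N}.
\end{equation}
(2) Let $\tau_0=d/(k(k-1))$. For all $N$ and $B$,
\begin{equation}\label{low2}
\Risk_2\ge\frac{(d-1)\tau_0}{2}\Big(\frac{N\zeta}{k-1}+\frac{40\tau_0}{B^2}\Big)^{-1}.
\end{equation}
In particular, if $N\zeta\sup(\eta)\ge\tau_0/(2B^2)$, then
\begin{equation}\label{han2}
\Risk_2\ge\frac{C(\alpha,d)}{k(k-1)\zeta}\,\frac{d^2}{N\sup(\eta)}.
\end{equation}
\end{theorem}

\begin{remark}
The thresholds do not appear in~\cite{han}, but they cannot be dropped. The estimator $\hat x=0$ shows that $\Risk_L\le k^2B^2$ and $\Risk_2\le dB^2$. Take the Plackett-Luce function with $k=2$ and $\eta=(1,0)$, so that $\zeta=(1+e^{2B})/8$. Take $d=10$ and $\alpha=0.01$, so that $C(\alpha,d)>0$. If $B\to0$ with the design fixed, both risks tend to zero, while the right sides of~\eqref{hanL} and~\eqref{han2} have positive limits.

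In general, the same estimator shows that each of~\eqref{hanL} and~\eqref{han2} forces $N\zeta\sup(\eta)\ge C(\alpha,d)\,\tau_0/(2B^2)$. Hence the threshold in Theorem~\ref{thm2} is necessary up to the factor $C(\alpha,d)$. The same is true in Theorem~\ref{thmL} when all $n_a$ are equal, since then $\tau=\tau_0$.
\end{remark}

\section{Conclusions}\label{conclusion}
The minimax bounds for DATELINE follow from Cauchy-Schwarz and the covariance of the log-likelihood gradient. The upper bounds compare this covariance with the Laplacian, and the lower bounds use only its diagonal. The factor $1/\sup(\eta)$ needs no argument of its own, because~\eqref{lowL} and~\eqref{low2} already carry a factor of order $k$. Like the original theorems, ours leave open the later stages of DATELINE and the case of unknown $\eta$.

\appendix

\subsection*{A0: Required Lemmas}
Let $\ell(x)=\sum_i\log G_{Y_i}(E_i^\top x)$ be the log-likelihood.

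\begin{lemma}\label{score}
Let the data follow~\eqref{model} with scores $x\in[-B,B]^d$. Put $g_i=(\nabla\log G_{Y_i})(E_i^\top x)$ and $s=\nabla\ell(x)=\sum_iE_ig_i$. Then
\[
\one^\top g_i=0,\qquad \Ex s=0,\qquad \Ex[ss^\top]=\sum_iE_i\,\Ex[g_ig_i^\top]\,E_i^\top.
\]
\end{lemma}
\begin{proof}
The first claim holds because $G_j$ depends only on differences. The others hold because the $g_i$ are independent and $\Ex g_i=\sum_j\nabla G_j(E_i^\top x)=0$. \qed
\end{proof}

\begin{lemma}\label{gap}
\textbf{(One score gap)} Let $u_1,\dots,u_d$ be i.i.d.\ with density $\phi(t)=\frac2B\cos^2(\pi t/B)$ on $[-\frac B2,\frac B2]$. Let $\bar u$ be their average, and set $x^*=u-\bar u\one\in\mathcal W_B$. For every estimator and all $a\ne b$,
\[
\Ex(\Delta_a-\Delta_b)^2\ge\frac1{n_a\zeta+40/B^2},
\]
where the expectation is over $u$ and the data.
\end{lemma}
\begin{proof}
By conditioning on any auxiliary randomness, we may assume that $\hat x$ is a function of $Y$. Centering changes no differences. So $(u,Y)$ has density $p(u,y)=\prod_c\phi(u_c)\prod_iG_{y_i}(E_i^\top u)$, and
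\[
D:=\Delta_a-\Delta_b=\hat x_a(Y)-\hat x_b(Y)-u_a+u_b.
\]
We first run the van Trees argument in the single variable $u_a$. Let $T=\partial_a\log p=\phi'(u_a)/\phi(u_a)+s_a$, where $s=\nabla\ell(u)$. Since $\phi(\pm B/2)=0$ and $\partial_aD=-1$, integration by parts gives
\[
\Ex[DT]=\sum_y\int D\,\partial_ap\,du=\sum_y\int p\,du=1.
\]
By Cauchy-Schwarz, $\Ex D^2\ge1/\Ex T^2$. Lemma~\ref{score}, applied given $u$, yields
\[
\Ex T^2=\int\frac{(\phi')^2}{\phi}+\sum_{i:\,a\in S_i}\Ex\,g_{i,r(i)}^2,
\]
where $r(i)$ is the position of $a$ in comparison $i$. The integral equals $4\pi^2/B^2\le40/B^2$. It remains to bound each of the $n_a$ summands by $\zeta$.

The vector $v=E_i^\top u$ has i.i.d.\ entries, so $R_jv$ has the same law as $v$. Hence, for any position $r$, with indices modulo $k$,
\[
\Ex\,g_{i,r}^2=\sum_{j=1}^k\Ex\,\frac{\big((\partial_{r-j+1}G)(R_jv)\big)^2}{G(R_jv)}
=\Ex\,\frac{\|\nabla G(v)\|_2^2}{G(v)}
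\le\frac{\sup\|\nabla F\|_2^2}{\inf F}\le\zeta.
\]
The first inequality holds because $G$ is a convex combination of shifts of $F$. The second holds because $\nabla F$ is orthogonal to $\one$, so lies in the range of $H_F$. \qed
\end{proof}

\subsection*{A1: Proof of Minimax Rates in $L$ Semi-norm}
\paragraph{Upper Bound.}
Fix $x^*\in\mathcal W_B$, let $\hat x$ maximize $\ell$ over the convex set $\mathcal W_B$, and put $s=\nabla\ell(x^*)$. We have $H_G\succeq\lambda_2(H_G)P$ and $R_j^\top PR_j=P$. So~\eqref{curv} gives $-\nabla^2\ell\succeq\kappa L$ with $\kappa=N\lambda_2(H_G)/k$. Optimality of $\hat x$ gives $\langle\nabla\ell(\hat x),\Delta\rangle\ge0$, and $\Delta$ lies in the range of $L$. Therefore
\[
\kappa\|\Delta\|_L^2\le\langle s-\nabla\ell(\hat x),\Delta\rangle\le\langle s,\Delta\rangle\le\|s\|_{L^\dagger}\|\Delta\|_L.
\]
Since $\one^\top g_i=0$ and $\|g_i\|_2\le\sigma$, we have $g_ig_i^\top\preceq\sigma^2P$. By Lemma~\ref{score}, $\Ex[ss^\top]\preceq(N\sigma^2/k)L$. Using $\tr(L^\dagger L)=d-1$, we obtain
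\[
\Ex\|\Delta\|_L^2\le\frac{\tr(L^\dagger\,\Ex[ss^\top])}{\kappa^2}\le\frac{N\sigma^2(d-1)}{k\kappa^2}=\frac{k\,\sigma^2}{\lambda_2(H_G)^2}\,\frac{d-1}N.
\]

\paragraph{Lower Bound.}
The worst-case risk is at least the average risk under the prior of Lemma~\ref{gap}. Apply that lemma to each term of~\eqref{gaps}, where each object occurs $(k-1)n_a$ times in the role of $a$:
\[
\Risk_L\ge\frac1{2N}\sum_{a=1}^d\frac{(k-1)n_a}{n_a\zeta+40/B^2}
=\frac12\sum_{a=1}^d\Big(\frac{N\zeta}{k-1}+\frac{40}{B^2L_{aa}}\Big)^{-1}.
\]
Convexity of $t\mapsto1/t$ gives~\eqref{lowL}. Next, $\frac1{k-1}\le\frac2k\le2\sup(\eta)$. So above the threshold,
\begin{equation}\label{bracket}
\frac{N\zeta}{k-1}+\frac{40\tau}{B^2}\le82\,N\zeta\sup(\eta).
\end{equation}
As $C(\alpha,d)\le1/164$, this gives~\eqref{hanL}. \qed

\subsection*{A2: Proof of Minimax Rates in $\ell_2$-norm}
\paragraph{Upper Bound.}
The maximum likelihood estimator has $\one^\top\Delta=0$, so $\|\Delta\|_2^2\le\|\Delta\|_L^2/\lambda_2(L)$. Now apply the upper bound of Appendix~A1.

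\paragraph{Lower Bound.}
Every vector satisfies $\|\Delta\|_2^2\ge\frac1{2d}\sum_a\sum_{b\ne a}(\Delta_a-\Delta_b)^2$. By Lemma~\ref{gap}, convexity and $\sum_an_a=kN$,
\[
\Risk_2\ge\frac{d-1}{2d}\sum_{a=1}^d\frac1{n_a\zeta+40/B^2}\ge\frac{d-1}2\Big(\frac{kN\zeta}d+\frac{40}{B^2}\Big)^{-1},
\]
which is~\eqref{low2}. Above the threshold, \eqref{bracket} holds with $\tau_0$ in place of $\tau$. As $C(\alpha,d)\,d\le(d-1)/164$, this gives~\eqref{han2}. \qed

\end{document}
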